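# Sharp Step-Size Limits of Long Delayed Block LMS Filters with Colored Input: Pipelining Costs a Lebesgue Constant

Claude

*Autonomous unpublished manuscript*

**Abstract**—The delayed block least-mean-square (DBLMS) algorithm obtains a speed-up $S=(D+1)L$ from $D$ pipeline delays and blocks of $L$ samples. Its known step-size bound assumes independent regressors and predicts that $D$ and $L$ cease to matter as the filter length $N$ grows. This prediction is shown to fail when a colored input feeds a tapped delay line. For $L=1$, the critical step size is asymptotic to $2/(N\max f_D)$, where $f_D$ is the $D$th partial Fourier sum of the input spectrum. Below this value the steady-state coefficient error is bounded in probability. Above it, the error exceeds $\exp(N^\beta)$ for some $\beta>0$ with probability tending to one. For every $D$ and $L$, the exact worst-case limit over spectra with peak at most $\lambda_+$ is $4/((1+\Lambda_D)N\lambda_+)$, where $\Lambda_D\sim(4/\pi^2)\ln D$ is the Lebesgue constant. The block size does not enter. Averaging the delayed gradients removes the logarithmic loss. No independence assumption is used.

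**Index Terms**—Colored input, DBLMS, Lebesgue constant, pipelining, stability, step size.

## I. Introduction

An LMS adaptive filter can be made to run faster by pipelining its adaptation loop or by processing samples in blocks. These choices give the delayed LMS (DLMS) and block LMS (BLMS) algorithms. Khan and Gustafsson [1] combined them in the DBLMS algorithm and asked how a given speed-up should be divided between the delay $D$ and the block size $L$.

Step-size bounds were derived for DLMS in [2], [3], for BLMS in [4], and for DBLMS in [1]. They rest on independence assumptions. In the closed-form bounds of [1], [2], [4], $D$ and $L$ appear only in terms that are negligible beside a large $N$. Recently, Khan [5] solved the independence model exactly for white input and tap-dependent delays. He also observed in simulations that the delay penalty grows with the input correlation, which his analysis does not cover.

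Less is known without independence. Exact moment equations exist for short LMS filters [6], [7]. Long filters have been modeled by wave theory [8] and by statistical mechanics [9]. Rupp and Sayed [10] gave sufficient energy conditions for the related filtered-x algorithm, and Vicente and Masgrau [11] treated sinusoidal references. To our knowledge, no sharp limit has been proved for a long delayed filter with colored random input.

This paper asks which feature of the input spectrum limits the step size for a given $D$ and $L$. The answer is that the filter responds to a *truncated* input covariance, and $D$ and $L$ determine the truncation. Blocking keeps diagonal blocks, which cannot raise the spectral peak. Pipelining keeps a band, which can. The contributions are:

- A sufficient condition for convergence for all $D$ and $L$, with a steady-state bound, (18).
- A matching divergence result, (22), which gives the exact DLMS limit for any spectrum bounded away from zero and infinity, (26).
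- The exact worst-case limit for all $D$ and $L$, (25).
- A comparison at fixed speed-up, (27), and a remedy for the pipelining loss, (29).

Section II defines the model, and Section III develops the energy relations. Section IV proves the main results, Section V discusses their consequences, and Section VI concludes. Three derivations are placed in the appendices.

## II. LMS and Related Algorithms

### A. Coefficient Update

Consider the identification of an $N$-tap plant $\mathbf w^o$ from regressors $\mathbf x_n=[x_n,\dots,x_{n-N+1}]^\top$ in additive noise $z_n$. Let $\mathbf v_k=\mathbf w_k-\mathbf w^o$ be the coefficient error in block $k$, with $\mathbf v_0$ deterministic. We study

$$
e_n=z_n-\mathbf x_n^\top\mathbf v_{\lfloor n/L\rfloor},\qquad
\mathbf v_{k+1}=\mathbf v_k+\frac{\mu}{P}\sum_{p=0}^{P-1}\mathbf g_{k-D-p},\tag{1}
$$

where $\mathbf g_k=\sum_{n=kL}^{kL+L-1}e_n\mathbf x_n$ and $e_n=0$ for $n<0$.

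The case $P=1$ is DBLMS, and $\mu$ is the effective step size of [1]. It reduces to DLMS for $L=1$ and to BLMS for $D=0$. Taking $P>1$ averages $P$ delayed gradients, much as in relaxed look-ahead pipelining [12]. The bound of [1] is

$$
\mu<\frac{2}{(\rho N+2(D+\rho)L)\sigma^2},\tag{2}
$$

where $\sigma^2$ is the input power and $\rho\sigma^4$ is the mean squared eigenvalue of the input covariance matrix.

### B. Signal Model

The input is $x_n=\sum_{j\in\mathbb Z}a_j\varepsilon_{n-j}$. The $a_j$ are real and square summable, and the $\varepsilon_n$ are i.i.d. sub-Gaussian with zero mean and unit variance. This includes Gaussian signals and symbol streams passed through a channel. Write $r_j=\mathbb E[x_nx_{n-j}]$, and let $\mathbf R_N$ be the $N\times N$ covariance matrix. The spectrum $f(\omega)=|\sum_j a_je^{-ij\omega}|^2$ satisfies

$$0<\lambda_-\le f\le\lambda_+<\infty .$$

The noise is i.i.d. $\mathcal N(0,\sigma_z^2)$ and independent of the input.

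We set $\mu=c/N$ and let $N\to\infty$ with $c,D,L,P$ and the input law fixed. Constants $C$, $\kappa>0$ and those in $O(\cdot)$ may depend on these fixed quantities, and $N$ is always taken large. A value $c$ is called *safe* if, for $\sigma_z>0$ and $\|\mathbf v_0\|\le1$,

$$
\lim_{K\to\infty}\limsup_{N\to\infty}\limsup_{k\to\infty}\Pr\{\|\mathbf v_k\|>K\}=0.\tag{3}
$$

The critical value $c_{\rm crit}$ is the supremum of those $c$ for which every value in $(0,c)$ is safe. Table I lists the main symbols.

**Table I. Symbols used in the analysis**

| Quantity | Symbol |
|---|---|
| Span of pending updates | $q=(D+P)L$ |
| Logarithmic scale | $\ell=(\ln N)^2$ |
| Window length | $M=L\lceil N\ell^3\rceil$ |
| Regressor inner products | $G_{nm}=\mathbf x_n^\top\mathbf x_m$ |
| Truncated covariance and its spectral peak | $\mathbf B$, $\Gamma$ |

## III. Energy Relations for the DBLMS Algorithm

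### A. Pending Updates

Define

$$
\psi_j=\min\Big\{1,\frac{(D+P-|j|)_+}{P}\Big\},\qquad W_{nm}=\psi_{\lfloor n/L\rfloor-\lfloor m/L\rfloor}.\tag{4}
$$

For $m<n$, $W_{nm}$ is the fraction of update $m$ that has not reached the coefficients at time $n$. It vanishes for $|n-m|\ge q$.

Let $\mathbf u_n=\mathbf v_0+\mu\sum_{m<n}e_m\mathbf x_m$ be the vector in which all updates have been applied. Summing (1) gives, with $k=\lfloor n/L\rfloor$,

$$
\mathbf v_k=\mathbf u_n-\mu\sum_{m<n}W_{nm}e_m\mathbf x_m=\frac1P\sum_{p=0}^{P-1}\mathbf u_{(k-D-p)L}.\tag{5}
$$

The algorithm is therefore equivalent to

$$
e_n=z_n-\mathbf x_n^\top\mathbf u_n+\mu\sum_{m<n}W_{nm}G_{nm}e_m,\qquad \mathbf u_{n+1}=\mathbf u_n+\mu e_n\mathbf x_n.\tag{6}
$$

### B. Energy Identities

On a window $J=[s,t)$, stack the errors in $\mathbf e$ and the rows $\mathbf x_n^\top$ in $\mathbf X$, and put $\mathbf G=\mathbf X\mathbf X^\top$. Then (6) becomes

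$$
\mathbf A\mathbf e=\tilde{\mathbf z}-\mathbf X\mathbf u_s,\qquad \mathbf u_t=\mathbf u_s+\mu\mathbf X^\top\mathbf e.\tag{7}
$$

Here $\mathbf A$ is unit lower triangular with $A_{nm}=\mu(1-W_{nm})G_{nm}$ for $m<n$, and

$$\tilde z_n=z_n+\mu\sum_{m<s}W_{nm}G_{nm}e_m .$$

With $\circ$ denoting the entrywise product, define

$$
\boldsymbol\Delta=\mathbf A+\mathbf A^\top-\mu\mathbf G=2\mathbf I-\mu\,\mathbf W\circ\mathbf G.\tag{8}
$$

Squaring the second equation in (7) and substituting the first gives an energy balance in the spirit of [10]:

$$
\|\mathbf u_t\|^2+\mu\,\mathbf e^\top\boldsymbol\Delta\mathbf e=\|\mathbf u_s\|^2+2\mu\,\tilde{\mathbf z}^\top\mathbf e.\tag{9}
$$

We can also write $\mathbf u_t=\boldsymbol\Phi\mathbf u_s+\mathbf F\tilde{\mathbf z}$, where $\mathbf F=\mu\mathbf X^\top\mathbf A^{-1}$ and $\boldsymbol\Phi=\mathbf I-\mathbf F\mathbf X$. Since $\mathbf F\mathbf X=\mu^{-1}\mathbf F\mathbf A^\top\mathbf F^\top$, expanding $\boldsymbol\Phi\boldsymbol\Phi^\top$ gives

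$$
\boldsymbol\Phi\boldsymbol\Phi^\top+\mu^{-1}\mathbf F\boldsymbol\Delta\mathbf F^\top=\mathbf I.\tag{10}
$$

Both identities hold for every input sequence. The expectation of $\mathbf W\circ\mathbf G/N$ is a section of the doubly infinite band matrix $\mathbf B$ given by

$$
B_{nm}=W_{nm}r_{n-m},\qquad \Gamma=\sup_{\|\mathbf e\|=1}\mathbf e^\top\mathbf B\mathbf e .\tag{11}
$$

### C. Regular Input Segments

The input is called *regular* on an interval $I$ if two conditions hold. First, for $n,m$ within distance $2N$ of $I$ and $|n-m|\le q$,

$$
x_n^2\le2\ell,\qquad |G_{nm}/N-r_{n-m}|\le\ell N^{-1/2}.\tag{12}
$$

Second, on every window of length $M$ in $I$,

$$
\tfrac12\lambda_-M\,\mathbf I\preceq\mathbf X^\top\mathbf X\preceq2\lambda_+M\,\mathbf I,\qquad\|\mathbf A\|\le\ell^4.\tag{13}
$$

Appendix A shows that, on an interval of length polynomial in $N$, regularity fails with probability smaller than every power of $1/N$.

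The matrix $\mathbf W$ has at most $2q$ nonzero entries per row. Hence, on a regular window $J$ of any length, (12) gives

$$
\|\boldsymbol\Delta-(2\mathbf I-c\mathbf B_J)\|=O(\ell N^{-1/2}),\tag{14}
$$

where $\mathbf B_J$ is the section of $\mathbf B$ on $J$. On a regular window of length $M$, (7) and (13) give

$$
\|\mathbf u_s\|^2\le\ell^6\mu\,(\|\mathbf e\|^2+\|\tilde{\mathbf z}\|^2).\tag{15}
$$

## IV. Convergence of the DBLMS Algorithm

### A. Step Sizes Below the Limit

Let $c\Gamma<2$. On a regular window, (14) gives $\boldsymbol\Delta\succeq(2-c\Gamma-o(1))\mathbf I$. Without noise, (9) with $s=0$ then yields $\|\mathbf u_t\|\le\|\mathbf v_0\|$. By (5), the same bound holds for $\mathbf v_k$. In addition, (10) yields

$$
\mathbf F\mathbf F^\top\preceq\frac{\mu}{2-c\Gamma-o(1)}\,\mathbf I.\tag{16}
$$

Over an unlimited run, irregular segments must also be controlled. Introduce the state

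$$\boldsymbol\chi_n=(\mathbf u_n,\sqrt\mu\,e_{n-1},\dots,\sqrt\mu\,e_{n-q}),$$

and let $\boldsymbol\Psi(n,m)$ be its noise-free transition matrix under (6). Appendix B shows that $\boldsymbol\Psi(n,0)\to0$ exponentially, almost surely. It also shows that, for some $T=O(N\ell^{10})$ and each $n$,

$$
\|\boldsymbol\Psi(n,m)\|\le Ce^{-(n-m)/(2T)}\quad\text{for all }m\le n\tag{17}
$$

with probability tending to one, uniformly in $n$.

Fix $n$, and assume (17) and regularity on $[n-NT,n)$. Given the input, $\mathbb E[\|\mathbf u_n\|^2\mid x]$ is the sum of three contributions.

1. The initial error contributes at most $Ce^{-n/T}\|\mathbf v_0\|^2$.
2. A noise sample $z_m$ changes $\boldsymbol\chi_{m+1}$ by a vector of squared norm $(\mu+\mu^2\|\mathbf x_m\|^2)z_m^2$. By (17), the noise before time $n-NT$ makes a contribution whose expectation on the assumed event is $O(\mu Te^{-N})$. By Markov's inequality, it vanishes in probability.
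3. The remaining noise contributes $\sigma_z^2\operatorname{tr}(\mathbf F\mathbf F^\top)$ for the window $[\max(0,n-NT),n)$. This is bounded by (16).

The last expression in (5) and convexity transfer the bound from $\mathbf u_n$ to $\mathbf v_k$. We have proved the following.

**Result 1.** *Let $c\Gamma<2$, and fix $a,\beta,\epsilon>0$.*

*(a) With probability tending to one, the noise-free filter satisfies $\|\mathbf v_k\|\le\|\mathbf v_0\|$ for all $\mathbf v_0$ and all $k\le N^a$.*

*(b) For all large $N$, the noise-free filter converges exponentially, almost surely.*

*(c) With noise and $\|\mathbf v_0\|\le1$,*

$$
\sup_{k\ge N^{1+\beta}}\Pr\Big\{\mathbb E\big[\|\mathbf v_k\|^2\mid x\big]>\frac{c\,\sigma_z^2}{2-c\Gamma}+\epsilon\Big\}\longrightarrow0.\tag{18}
$$

*In particular, $c_{\rm crit}\ge2/\Gamma$.*

### B. Step Sizes Above the Limit

Let $c\Gamma>2$. We first show that property (a) is lost. Choose a finitely supported $\mathbf e$ with $\mathbf e^\top(c\mathbf B-2\mathbf I)\mathbf e>0$. After a shift by a multiple of $L$, it is supported in $[0,kL-q)$ for a fixed $k$.

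On the window $[0,kL)$, $\mathbf G/N\to\mathbf R_{kL}\succ0$ in probability. The initial error $\mathbf v_0=-\mathbf X^\top\mathbf G^{-1}\mathbf A\mathbf e$ produces exactly the errors $\mathbf e$, and $\|\mathbf v_0\|^2=O(1/N)$. By (5), (9) and (14), $\|\mathbf v_k\|^2-\|\mathbf v_0\|^2\ge\kappa/N$. Thus the norm increases by a fixed factor.

To prove divergence, assume that $\mathbf B$ is Toeplitz, say $B_{nm}=b_{n-m}$, with symbol $b(\omega)$. Then $\Gamma=\max b$. Put

$$h(\omega)=c\,b(\omega)-2,\qquad h_*=\max h>0 .$$

In general the filter gains energy at some frequencies and loses it at others. We therefore use the indefinite energy

$$Q(\mathbf u)=\mathbf u^\top\mathbf T_N(h)\mathbf u,$$

where $\mathbf T_N(h)$ is the $N\times N$ Toeplitz matrix with symbol $h$. Two effects prevent $Q$ from increasing along every trajectory: the ends of the delay line, and the frequencies at which $h$ is nearly zero. Both can be removed by $o(N)$ linear constraints.

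The function $h$ is a nonzero even trigonometric polynomial of degree below $q$. It has finitely many zeros, each of multiplicity at most $2q$. Hence, for $0<\vartheta<1$,

$$
\#\{0\le p<M:|h(2\pi p/M)|\le\vartheta\}=O(M\vartheta^{1/(2q)}+1).\tag{19}
$$

*1) A family of trajectories.* Fix $0<\beta\le1/(20q)$ and $k\ge N^{1+2\beta}$, and let $\tau=\lceil N^{3\beta/2}\rceil$. Move the time origin forward by a multiple of $L$ so that block $k$ starts at time $(\tau+1)M$. Assume that the input is regular on the union of the windows $J_j=[jM,(j+1)M)$, $0\le j\le\tau$.

By linearity, the response to the noise in $J_0$ can be studied alone, starting from the zero state. Given $\mathbf y\in\mathbb R^N$, apply on $J_0$ the noise

$$\mathbf z=\mu^{-1}\mathbf A\mathbf X(\mathbf X^\top\mathbf X)^{-1}\mathbf y,$$

and apply none afterwards. Then $\mathbf u_M=\mathbf y$ by (7), and $\|\mathbf z\|\le N\|\mathbf y\|$ by (13). The whole trajectory is linear in $\mathbf y$.

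Call the first $q$ and last $q$ taps the *edge taps*. Let $\mathcal V$ be the subspace of those $\mathbf y$ that satisfy the following conditions. All discrete Fourier transforms (DFTs) are unitary.

- (C1) The errors vanish on the first $2q$ and last $2q$ samples of every $J_j$.
- (C2) For $j\ge1$, the edge taps of $\mathbf u_n$ vanish at the times $n=jM+p\lceil\sqrt N\rceil\in J_j$, $p=0,1,\dots$
- (C3) For $j\ge1$, the DFT of the errors on $J_j$ vanishes wherever $|h|\le N^{-1/5}$.
- (C4) The DFT of $\mathbf y$ vanishes wherever $h<h_*/2$.

Condition (C4) leaves at least $\kappa N$ dimensions. By (19), the other conditions remove $O(\tau MN^{-1/(10q)})=o(N)$ dimensions. Therefore $d=\dim\mathcal V\ge\kappa N/2$.

*2) Growth in one window.* Define quadratic forms on $\mathcal V$ by $Q_j(\mathbf y)=Q(\mathbf u_{jM})$. Since $\mathbf y$ vanishes on the edge taps, $\mathbf T_N(h)$ may be replaced by the corresponding circulant matrix in $Q_1$. Condition (C4) then gives $Q_1(\mathbf y)\ge\frac12h_*\|\mathbf y\|^2$.

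For $1\le j\le\tau$, let $\mathbf e$ be the errors on $J_j$, with DFT $\hat e_p$. Appendix C derives from (C1) and (C2) that

$$
Q_{j+1}-Q_j=\mu\sum_{p=0}^{M-1}h(2\pi p/M)^2|\hat e_p|^2+O(\ell N^{-1/2})\,\mu\|\mathbf e\|^2.\tag{20}
$$

By (C3), the sum is at least $N^{-2/5}\|\mathbf e\|^2$, so the first term dominates the remainder. Thus $Q_{j+1}\succeq Q_j\succ0$ on $\mathcal V$.

Let $\mathcal V_j\subset\mathcal V$ be the subspace on which $\hat e_p$ also vanishes wherever $|h|\le\ell^{-8q}$. By (19), its codimension in $\mathcal V$ is $O(N/\ell)$, so $\dim\mathcal V_j\ge d/2$. Condition (C1) on the preceding window gives $\tilde{\mathbf z}=0$ on $J_j$. Using (15), we obtain on $\mathcal V_j$

$$
Q_{j+1}-Q_j\ge\tfrac12\ell^{-16q-6}\|\mathbf u_{jM}\|^2\ge\gamma Q_j,\qquad\gamma=\ell^{-16q-7}.\tag{21}
$$

*3) Growth of volume.* All eigenvalues of $Q_{j+1}$ relative to $Q_j$ are at least $1$. By (21) and the Courant–Fischer theorem, at least $d/2$ of them are at least $1+\gamma$. In an orthonormal basis of $\mathcal V$, it follows that

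$$\det Q_{\tau+1}\ge(1+\gamma)^{\tau d/2}(h_*/2)^d .$$

Some unit vector $\mathbf y\in\mathcal V$ therefore has $Q_{\tau+1}(\mathbf y)\ge\frac12h_*(1+\gamma)^{\tau/2}$. Since $\gamma\tau/N^\beta\to\infty$, this gives $\|\mathbf u_{(\tau+1)M}\|\ge Ne^{2N^\beta}$. By (C1) and (5), $\mathbf u_{(\tau+1)M}$ is the coefficient error in block $k$. The linear map from the noise on $J_0$ to $\mathbf v_k$ thus has norm at least $e^{2N^\beta}$.

*4) Random noise.* Condition on the input and on the noise outside $J_0$. The component of $\mathbf v_k$ along the leading left singular vector of this map is Gaussian, with standard deviation at least $\sigma_ze^{2N^\beta}$. Whatever its mean, it lies in $[-\sigma_ze^{N^\beta},\sigma_ze^{N^\beta}]$ with probability at most $e^{-N^\beta}$. This completes the proof of the following.

**Result 2.** *Let $c\Gamma>2$.*

*(a) There are fixed $k$ and $\delta>0$ such that, with probability tending to one, the noise-free filter has $\|\mathbf v_k\|\ge(1+\delta)\|\mathbf v_0\|$ for some $\mathbf v_0\ne0$.*

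*(b) If $\mathbf B$ is Toeplitz, $\sigma_z>0$ and $0<\beta\le1/(20q)$, then*

$$
\inf_{\mathbf v_0}\ \inf_{k\ge N^{1+2\beta}}\Pr\big\{\|\mathbf v_k\|>\sigma_z\exp(N^\beta)\big\}\longrightarrow1.\tag{22}
$$

*Consequently, $c_{\rm crit}=2/\Gamma$ whenever $\mathbf B$ is Toeplitz.*

### C. Worst-Case Input Spectrum

The weights (4) define a kernel and its mean absolute value:

$$
V(\theta)=\sum_j\psi_je^{ij\theta}=\frac{\sin\frac{(2D+P)\theta}2\,\sin\frac{P\theta}2}{P\sin^2\frac\theta2},\qquad\Lambda=\frac1{2\pi}\int_{-\pi}^{\pi}|V(\theta)|\,d\theta.\tag{23}
$$

For $P=1$, $V$ is the Dirichlet kernel and $\Lambda$ is the Lebesgue constant $\Lambda_D$.

We use the standard representation of a band truncation as an average of unitary conjugates [13]. Let $\mathbf R=(r_{n-m})$ be the doubly infinite covariance matrix, and let $\mathbf U_\theta=\operatorname{diag}(e^{i\lfloor n/L\rfloor\theta})$. Then

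$$\mathbf B=\frac1{2\pi}\int_{-\pi}^{\pi}V(\theta)\,\mathbf U_\theta^*\mathbf R\mathbf U_\theta\,d\theta,\qquad\lambda_-\mathbf I\preceq\mathbf U_\theta^*\mathbf R\mathbf U_\theta\preceq\lambda_+\mathbf I .$$

The positive and negative parts of $V$ have means $(\Lambda+1)/2$ and $(\Lambda-1)/2$. Hence

$$
\Gamma\le\lambda_++\tfrac12(\Lambda-1)(\lambda_+-\lambda_-).\tag{24}
$$

To attain this bound, take $f(\omega)=\lambda_+$ where $V(L\omega)>0$ and $f(\omega)=\lambda_-$ elsewhere. This even spectrum has period $2\pi/L$, so $r_j=0$ unless $L$ divides $j$. It follows that $\mathbf B$ is Toeplitz. Its symbol satisfies

$$b(0)=\sum_j\psi_jr_{jL}=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)V(L\omega)\,d\omega,$$

which equals the right side of (24). Results 1 and 2 now give the following.

**Result 3.** *For every $D$, $L$ and $P$,*

$$
\min_{\lambda_-\le f\le\lambda_+}c_{\rm crit}=\frac{2}{\lambda_++\frac12(\Lambda-1)(\lambda_+-\lambda_-)} .\tag{25}
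$$

*In particular, the worst-case limit does not depend on the block size.*

## V. Results and Discussion

The numbers below are evaluations of the proved formulas; no simulations are reported. Except in Section V-C, $P=1$.

### A. Stability Analysis

For DLMS, $\mathbf B$ is always Toeplitz. Therefore

$$
c_{\rm crit}=\frac{2}{\max_\omega f_D(\omega)},\qquad f_D(\omega)=r_0+2\sum_{j=1}^Dr_j\cos j\omega.\tag{26}
$$

Two further cases are exact for every $L$. White input gives $c_{\rm crit}=2/\sigma^2$, whatever the delay. An input with $r_j=0$ for $|j|>DL$ has $\mathbf B=\mathbf R$, and so $c_{\rm crit}=2/\max f$.

For a unit-power input with $r_j=a^{|j|}$ and $0\le a<1$, (26) becomes

$$c_{\rm crit}=\frac{2(1-a)}{1+a-2a^{D+1}} .$$

At $a=0.9$, a single pipeline delay divides the limit by $2.8$, however long the filter is. This agrees qualitatively with the trend observed in [5].

Classical properties of Fourier series [14] now become properties of the filter.

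- *More delay can help.* Take $r_0=1$, $r_1=0.4$, $r_2=-0.05$, and zero correlation at larger lags. Then $c_{\rm crit}=2/1.8$ for $D=1$, but $c_{\rm crit}=2/1.7$ for $D\ge2$.
- *The Gibbs overshoot limits the step size.* For a two-level low-pass spectrum, $2/c_{\rm crit}\to\lambda_++0.0895(\lambda_+-\lambda_-)$ as $D\to\infty$, with the Gibbs constant rounded.
- *A continuous spectrum can defeat every fixed $c$.* Since $\Lambda_D\to\infty$, uniform boundedness gives an even continuous function whose partial sums at $0$ are unbounded. Changing its sign if necessary and adding a constant gives a positive spectrum with $\liminf_{D\to\infty}c_{\rm crit}=0$.

### B. Delay Versus Block Size

Fix $S=(D+1)L$. For BLMS, $\mathbf B$ is block diagonal with blocks $\mathbf R_S$, so $\Gamma=\lambda_{\max}(\mathbf R_S)$. For any other factorization of $S$, $\mathbf R_S$ is a principal submatrix of $\mathbf B$, so $\Gamma$ is at least as large. Writing the limit as $c_{\rm crit}(D,L)$, we obtain for every spectrum in the model

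$$
c_{\rm crit}(0,S)\ \ge\ \frac2{\lambda_{\max}(\mathbf R_S)}\ \ge\ c_{\rm crit}(S-1,1).\tag{27}
$$

For example, let $r_0=1$ and $r_j=0.25\cdot0.9^{|j|}$ for $j\ne0$. Then $\rho\to\sum_jr_j^2\approx1.533$, and (2) gives the limit $c\approx1.30$ for all $D$ and $L$. The optimum step size proposed in [1] is half of this, $c\approx0.652$.

At $S=8$, (26) gives $c_{\rm crit}(7,1)\approx0.597$. The largest row sum of $\mathbf R_8$ is below $2.39$, so $c_{\rm crit}(0,8)>0.83$. At that proposed step size, a long block filter converges, whereas the pipelined filter with the same speed-up obeys (22).

If only the peak of the spectrum is known, letting $\lambda_-\to0$ in (25) gives

$$
\inf_f c_{\rm crit}=\frac{4}{(1+\Lambda_D)\lambda_+}\sim\frac{\pi^2}{\lambda_+\ln D}\qquad(D\to\infty).\tag{28}
$$

The constants $\Lambda_D$ increase strictly with $D$ [15]. Thus (28) orders all factorizations of $S$, as Table II illustrates. It also shows that the long-filter rule $\mu<2/(N\max f)$ associated with [8] remains safe under blocking, but can fail for every $D\ge1$.

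**Table II. Worst-case limits at speed-up $S=32$**

| $(D,L)$ | (0,32) | (1,16) | (3,8) | (7,4) | (15,2) | (31,1) |
|---|---|---|---|---|---|---|
| $\Lambda_D$ | 1 | 1.436 | 1.778 | 2.087 | 2.381 | 2.669 |
| $\lambda_+\inf_f c_{\rm crit}$ | 2 | 1.64 | 1.44 | 1.30 | 1.18 | 1.09 |

### C. Gradient Averaging

For $P>1$, (23) is a de la Vallée Poussin kernel. The function $\sin(m\theta/2)/\sin(\theta/2)$ has mean square $m$, so the Cauchy–Schwarz inequality gives $\Lambda\le\sqrt{1+2D/P}$. By (25), every spectrum in the model then satisfies

$$
c_{\rm crit}\ge\frac{4}{\big(1+\sqrt{1+2D/P}\big)\lambda_+}.\tag{29}
$$

Taking $P=D\ge1$ guarantees $c_{\rm crit}>1.46/\lambda_+$ at every pipeline depth, although averaging makes the updates older. The logarithmic loss in (28) is therefore caused by the abrupt arrival of each update. The gain is in the worst case, and averaging need not help for a particular spectrum.

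### D. Scope of the Analysis

The limits are asymptotic in $N$ with $D$, $L$ and $P$ fixed, and they hold in probability. The mean-square error averaged over all inputs can behave very differently because of rare realizations [16], and it is not studied here. Equation (22) concerns the noisy filter and does not determine the Lyapunov exponent at fixed $N$.

When $L>1$ and $\mathbf B$ is not Toeplitz, $2/\Gamma$ is proved to be the exact threshold for the absence of amplification, and a lower bound on $c_{\rm crit}$. The exact value of $c_{\rm crit}$ for such an individual spectrum remains open. Results (25)–(29) do not depend on it.

## VI. Conclusion

The step-size limit of long DBLMS filters has been analyzed for tapped-delay-line input without independence assumptions. With colored input, the delay changes the limit at leading order. For DLMS, the exact limit is set by a partial Fourier sum of the input spectrum. For every delay and block size, the exact worst-case limit is set by the Lebesgue constant of the delay alone. Block processing thus has no worst-case cost, while pipelining has a logarithmic cost that gradient averaging reduces to a constant.

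## References

[1] M. T. Khan and O. Gustafsson, "Stochastic analysis of LMS algorithm with delayed block coefficient adaptation," arXiv:2306.00147, 2023.

[2] G. Long, F. Ling, and J. G. Proakis, "The LMS algorithm with delayed coefficient adaptation," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 37, 1989; corrections in *IEEE Trans. Signal Process.*, vol. 40, 1992.

[3] M. Rupp and R. Frenzel, "Analysis of LMS and NLMS algorithms with delayed coefficient update under the presence of spherically invariant processes," *IEEE Trans. Signal Process.*, vol. 42, 1994.

[4] A. Feuer, "Performance analysis of the block least mean square algorithm," *IEEE Trans. Circuits Syst.*, vol. 32, 1985.

[5] M. T. Khan, "DELTA: Dual-delay early-and-late tap allocation for pipelined LMS adaptive filters," arXiv:2612.00490, 2026.

[6] S. Florian and A. Feuer, "Performance analysis of the LMS algorithm with a tapped delay line (two-dimensional case)," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 34, 1986.

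[7] S. C. Douglas and W. Pan, "Exact expectation analysis of the LMS adaptive filter," *IEEE Trans. Signal Process.*, vol. 43, 1995.

[8] H. J. Butterweck, "A wave theory of long adaptive filters," *IEEE Trans. Circuits Syst. I*, vol. 48, 2001.

[9] S. Miyoshi and Y. Kajikawa, "Statistical-mechanics approach to theoretical analysis of the FXLMS algorithm," *IEICE Trans. Fundamentals*, vol. E101-A, 2018.

[10] M. Rupp and A. H. Sayed, "Robust FxLMS algorithms with improved convergence performance," *IEEE Trans. Speech Audio Process.*, vol. 6, 1998.

[11] L. Vicente and E. Masgrau, "Novel FxLMS convergence condition with deterministic reference," *IEEE Trans. Signal Process.*, vol. 54, 2006.

[12] N. R. Shanbhag and K. K. Parhi, "Relaxed look-ahead pipelined LMS adaptive filters and their application to ADPCM coder," *IEEE Trans. Circuits Syst. II*, vol. 40, 1993.

[13] R. Bhatia, "Pinching, trimming, truncating, and averaging of matrices," *Amer. Math. Monthly*, vol. 107, 2000.

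[14] A. Zygmund, *Trigonometric Series*, 3rd ed. Cambridge Univ. Press, 2002.

[15] G. Szegő, "Über die Lebesgueschen Konstanten bei den Fourierschen Reihen," *Math. Z.*, vol. 9, 1921.

[16] V. H. Nascimento and A. H. Sayed, "On the learning mechanism of adaptive filters," *IEEE Trans. Signal Process.*, vol. 48, 2000.

[17] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.

## Appendix A: Derivation of (12) and (13)

The Hanson–Wright inequality [17] states that, for every real matrix $\mathbf C$ and every $y>0$,

$$\Pr\{|\boldsymbol\varepsilon^\top\mathbf C\boldsymbol\varepsilon-\operatorname{tr}\mathbf C|>y\}\le2\exp\big(-\kappa\min\{y^2/\|\mathbf C\|_F^2,\ y/\|\mathbf C\|\}\big),$$

where $\kappa$ depends only on the sub-Gaussian norm of $\varepsilon_n$. It extends to infinitely many innovations by truncation.

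A vector of distinct input samples is the image of $\boldsymbol\varepsilon$ under a map of norm at most $\sqrt{\lambda_+}$. Hence a quadratic form in input samples with matrix $\mathbf C$ is within $\ell\|\mathbf C\|_F$ of its mean, except with probability $2e^{-\kappa\ell}$ for a new constant $\kappa$. We apply this to polynomially many forms and take a union bound. The forms $x_n^2$ and $G_{nm}$ give (12).

For (13), let $|J|=M$. Set the input to zero outside $J$, and let $\mathbf Y$ contain the resulting $M+N-1$ regressors as rows. Then $\mathbf Y^\top\mathbf Y$ is Toeplitz, with entries

$$\hat r_j=\sum_{n,\,n-j\in J}x_nx_{n-j}.$$

Embedding in a circulant matrix of order $2N$ gives

$$\|\mathbf Y^\top\mathbf Y-\mathbb E\,\mathbf Y^\top\mathbf Y\|\le\max_{0\le p<2N}\Big|\sum_{|j|<N}(\hat r_j-\mathbb E\hat r_j)\cos\frac{\pi jp}N\Big|\le\ell\sqrt{2NM}=o(M).$$

The second inequality holds because each form has at most $2NM$ nonzero coefficients, all bounded by one. Moreover, $\|\mathbb E\,\mathbf Y^\top\mathbf Y-M\mathbf R_N\|\le3N\lambda_+$, because $M-N+1$ rows are complete regressors and fewer than $2N$ are truncated.

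The difference $\mathbf X^\top\mathbf X-\mathbf Y^\top\mathbf Y$ consists of three terms $\pm\mathbf Z^\top\mathbf Z$. They come from the first $N-1$ rows of $\mathbf X$ and from the first and last $N-1$ rows of $\mathbf Y$. Each $\mathbf Z$ is Toeplitz and embeds in a circulant matrix of order $2N$. The squared modulus of each circulant eigenvalue is a quadratic form with mean at most $2N\lambda_+$ and $\|\mathbf C\|_F\le2N$. Thus $\|\mathbf Z\|^2=O(N\ell)=o(M)$. Altogether $\|\mathbf X^\top\mathbf X-M\mathbf R_N\|=o(M)$, which proves the first part of (13).

By dyadic splitting, the strictly lower triangular part of $\mathbf G$ is a sum of $\lceil\log_2M\rceil$ matrices. Each consists of submatrices of $\mathbf G$ with disjoint rows and disjoint columns, and so has norm at most $\|\mathbf G\|\le2\lambda_+M$. By (12), the remaining banded part of $\mathbf A$ has norm $O(1)$. Hence $\|\mathbf A\|=O(\ell^3\ln N)\le\ell^4$.

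## Appendix B: Derivation of (17)

Let $c\Gamma<2$, and consider the noise-free system from an arbitrary state. On a regular window $[s,t)$, (12) gives

$$\|\tilde{\mathbf z}\|^2\le C\sum_{s-q\le m<s}e_m^2 .$$

Using (9), (14) and the arithmetic–geometric mean inequality, we obtain

$$
\|\boldsymbol\chi_t\|^2+\mu\sum_{s\le n<t}e_n^2\le C\|\boldsymbol\chi_s\|^2.\tag{B.1}
$$

By (15), every regular window $[s',s'+M)$ also satisfies

$$
\|\boldsymbol\chi_{s'}\|^2\le C\ell^6\mu\sum_{s'-q\le n<s'+M}e_n^2.\tag{B.2}
$$

Set $T=\lceil\ell^7\rceil M$, and suppose that the period $[s,s+T)$ is regular. Sum (B.2) over its $\lceil\ell^7\rceil$ windows, noting that each error is counted at most twice. Applying (B.1) on both sides gives

$$\ell^7\|\boldsymbol\chi_{s+T}\|^2\le C\sum_{j=0}^{\lceil\ell^7\rceil-1}\|\boldsymbol\chi_{s+jM}\|^2\le C\ell^6\|\boldsymbol\chi_s\|^2 .$$

Therefore $\|\boldsymbol\Psi(s+T,s)\|\le e^{-1}$ for large $N$.

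For any input, (6) gives

$$\|\boldsymbol\Psi(n+1,n)\|\le C\Big(1+\sum_{n-q\le m\le n}\|\mathbf x_m\|^2\Big)^2,\qquad C\ge1.$$

Let $Z$ be the sum of the logarithms of these bounds over one period. Then $\mathbb EZ^2$ is bounded by a polynomial in $N$. Put $\zeta=1+Z$ if the period is irregular and $\zeta=0$ otherwise. By the Cauchy–Schwarz inequality and Appendix A, $\mathbb E\zeta\to0$.

The transition over a full period has log-norm at most $-1+\zeta$. Any transition within a period has log-norm at most $C+\zeta$. Since $T$ is a multiple of $L$, the values $\zeta_i$ for consecutive periods form a stationary ergodic sequence. Birkhoff's theorem gives $j^{-1}\sum_{i\le j}\zeta_i\to\mathbb E\zeta<1$, and hence also $\zeta_j/j\to0$. This proves almost sure exponential decay.

Finally, number the periods backwards from time $n$. The maximal ergodic inequality gives

$$\Pr\Big\{\sup_{j\ge1}\frac1j\sum_{i\le j}\zeta_i>\frac12\Big\}\le2\,\mathbb E\zeta\longrightarrow0 .$$

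Outside this event, every $m$ in period $j$ satisfies

$$\ln\|\boldsymbol\Psi(n,m)\|\le C-(j-1)+\frac j2 .$$

Since $j\ge(n-m)/T$, this proves (17).

## Appendix C: Derivation of (20)

Fix one of the noise-free windows $J$, and put $\bar{\mathbf u}_n=\mathbf u_n+\mathbf u_{n+1}$. Let $h_j$ be the Fourier coefficients of $h$; they are even in $j$ and vanish for $|j|\ge q$. The increment of $Q$ over $J$ is

$$\mu\sum_{n\in J}e_n\big(\mathbf T_N(h)\mathbf x_n\big)^\top\bar{\mathbf u}_n .$$

The shift structure of the regressors gives

$$\mathbf T_N(h)\mathbf x_n=\sum_jh_j\mathbf x_{n+j}+\boldsymbol\eta_n,$$

where $\boldsymbol\eta_n$ is supported on the edge taps and, by (12), has entries $O(\sqrt\ell)$.

The times in (C2) divide $J$ into segments $I$ of length at most $\lceil\sqrt N\rceil$. For $n\in I$, each edge tap of $\bar{\mathbf u}_n$ is at most $C\mu\sqrt\ell\sum_{m\in I}|e_m|$ in modulus. The total contribution of the $\boldsymbol\eta_n$ is thus at most

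$$
C\mu^2\ell\sum_I\Big(\sum_{m\in I}|e_m|\Big)^2=O(\ell N^{-1/2})\,\mu\|\mathbf e\|^2.\tag{C.1}
$$

For the main term, put $l=n+j$ and $\operatorname{sgn}0=0$. From (6),

$$\mathbf x_l^\top\bar{\mathbf u}_l=-2e_l+\mu\sum_m\big(1+\operatorname{sgn}(l-m)\big)W_{lm}G_{lm}e_m,$$

$$\mathbf x_l^\top(\bar{\mathbf u}_n-\bar{\mathbf u}_l)=\mu\sum_m\big(\operatorname{sgn}(n-m)-\operatorname{sgn}(l-m)\big)G_{lm}e_m .$$

Only indices with $|l-m|<q$ contribute to either sum. If $e_n\ne0$, condition (C1) places all these $l$ and $m$ inside $J$. By (12), replacing $\mu G_{lm}$ by $c\,r_{l-m}$ therefore changes the increment by $O(\ell N^{-1/2})\mu\|\mathbf e\|^2$.

Since $W_{lm}r_{l-m}=b_{l-m}$, what remains is $\mu\sum_{n,m\in J}e_ne_m\,\phi_{n-m}$, where

$$
\phi_i=\sum_jh_jh_{i+j}+c\sum_jh_j\Big[\operatorname{sgn}(i+j)\,b_{i+j}+\big(\operatorname{sgn}i-\operatorname{sgn}(i+j)\big)r_{i+j}\Big].\tag{C.2}
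$$

The sequences $h$, $b$ and $r$ are even. Substituting $j\to-j$ shows that the second sum in (C.2) is odd in $i$, so it cancels from the quadratic form.

The first sum gives $\mu\|h*\mathbf e\|^2$. By (C1), this convolution coincides with the circular convolution on $J$. Parseval's identity, together with (C.1), yields (20).
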